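# ON THE MAXIMUM NUMBER OF MAXIMAL COVERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The maximal covers of a 0-1 knapsack constraint induce the non-dominated members of its family of valid inequalities with coefficients $0,\pm1$. For all sufficiently large $n$, we determine the largest number of maximal covers of a constraint in $n$ variables, and all the constraints that attain it. This number exceeds by one the largest coefficient of the polynomials $\big(\prod_{i=1}^t(1+q^i)-1\big)(1+q)^{n-t}$, $1\le t\le\log_2n$. It equals $\binom n{\lfloor n/2\rfloor}\big(1-(\frac16+o(1))(\log_2n)^3/n\big)$, and it is also the worst-case size of a smallest equivalent system with coefficients $0,\pm1$ in the original variables. If only the maximal covers that induce facets are counted, the same asymptotic formula holds with $7/6$ in place of $1/6$.

**Key words:** maximal covers, strong covers, knapsack constraints, canonical facets, Sperner theory.

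**MSC:** 90C10, 05D05

**RESUMEN**

Para todo $n$ suficientemente grande se determina el mayor número de cubrimientos maximales de una restricción de tipo mochila con $n$ variables 0-1, así como todas las restricciones que lo alcanzan. Se obtienen también los dos primeros términos del desarrollo asintótico del mayor número de cubrimientos maximales que inducen facetas.

**Palabras clave:** cubrimientos maximales, cubrimientos fuertes, restricciones de tipo mochila, facetas canónicas.

## 1. INTRODUCTION

Let $J=\{1,\dots,n\}$ and take a 0-1 knapsack constraint

$$\sum_{j\in J}a_jx_j\le b,\qquad b\ge a_1\ge\dots\ge a_n>0,\qquad \sum_{j\in J}a_j>b. \tag{1}$$

We write $[t]=\{1,\dots,t\}$, $a(S)=\sum_{j\in S}a_j$, $X(S)=\sum_{j\in S}x_j$, $B_N(l)=\binom Nl$, $\beta_N=B_N(\lfloor N/2\rfloor)$ and $\lambda=\log n$. Logarithms are to base 2.

Escudero-Muñoz (2002) study the inequalities $X(C^+)-X(C^-)\le k-|C^-|$ that are valid for the 0-1 solutions of (1). Those that no other inequality of this kind dominates on $[0,1]^n$ are said to be induced by *maximal covers*. They identify the maximal covers with the extensions of the strong covers of Balas (1975), and they count them in examples: 83 for a constraint in 13 variables, and 23514 for one in 21 variables. We ask for the largest possible count in $n$ variables, denoted by $M(n)$.

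The question concerns the size of formulations. The replacement of (1) by inequalities with unit coefficients goes back to Balas-Jeroslow (1972), and Barth (1994) gives a method that produces a smallest equivalent system. Its size is the number of maximal covers, see Proposition 1. Hojny (2020) proves that some knapsack sets need exponentially many inequalities unless exponentially large coefficients are allowed. See Hojny **et al**. (2020) for a survey of knapsack polytopes.

The only general upper bound that we know is $M(n)\le\beta_n$, from the theorem of Sperner (1928). The constraints that attain Sperner's bound for minimal covers are cardinality constraints, and they have a single maximal cover. Strong covers require differences between the weights, whereas a large number of minimal covers requires nearly equal weights.

Our main result gives the exact balance between these two requirements. For large $n$, an extremal constraint is equivalent to one in which all weights are equal except for about $\log n-2\log\log n$ of them, which form an arithmetic progression. This yields an exact formula for $M(n)$, and the expansion

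$$M(n)=\beta_n\Big(1-\big(\tfrac16+o(1)\big)\frac{\lambda^3}{n}\Big).$$

We also show that the largest number of facets $X(S)\le r$, $|S|\ge2$, of a knapsack polytope has this expansion with $7/6$ in place of $1/6$.

The proofs use the random chains of Lubell (1966), the antichain argument of Erdős (1945) for subset sums, and Bessel's inequality as it is used for Boolean functions, see O'Donnell (2014). The polynomial $\prod(1+q^i)$ also appears in the solution by Stanley (1980) of the Erdős-Moser problem, where all weights must be distinct. Here the number of distinct weights is part of the optimization.

Section 2 collects properties of strong covers, and Section 3 constructs the extremal constraints. Section 4 describes the constraints that come close to the maximum. Section 5 proves the exact formula, Section 6 deals with facets, and Section 7 concludes.

## 2. MAXIMAL COVERS AND STRONG COVERS

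Our ordering of the weights is that of Balas (1975), and is opposite to that of Escudero-Muñoz (2002).

**Definition 1.** A set $S\subseteq J$ is **feasible** if $a(S)\le b$. A **minimal cover** is an infeasible set $C$ whose proper subsets are feasible. We put $f(C)=\min C$ and $C_0=C\setminus\{f(C)\}$. The **extension** of $C$ is $E(C)=C\cup[f(C)]$. If $E(C)\ne J$, we put $h(C)=\min(J\setminus E(C))$.

**Definition 2.** A minimal cover $C$ is **strong** if $E(C)=J$ or $C_0\cup\{h(C)\}$ is feasible.

By Theorems 3 to 6 of Escudero-Muñoz (2002), the inequalities induced by the maximal covers are exactly

$$X(E(C))\le|C|-1,\qquad C\text{ strong}, \tag{2}$$

and different strong covers give different inequalities. We denote their number by $\mu$. It depends only on the family of feasible sets. Two constraints with the same feasible sets are called **equivalent**.

Proposition 1 is known in substance, see Barth (1994). We include a short proof.

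**Proposition 1.** The least size of a system in $x_1,\dots,x_n$ that has left-hand-side coefficients in $\{0,\pm1\}$ and the same 0-1 solutions as (1) is $\mu$.

**Proof.** If a minimal cover $C$ is not strong, then $C'=C_0\cup\{h(C)\}$ is a minimal cover with $|C'|=|C|$, $f(C')=f(C)+1$ and $E(C')\supseteq E(C)$. By iteration, $C$ violates some inequality (2). So system (2) has the same 0-1 solutions as (1).

Conversely, let $X(P)-X(Q)\le r$ be valid, with $P\cap Q=\emptyset$ and, after rounding, $r$ an integer. Subsets of feasible sets are feasible, so $X(P)\le r$ is valid. If a strong cover $C$ violates the inequality, minimality gives $C\subseteq P$ and $|C|=r+1$. For $j\in P\setminus E(C)$, the set $C_0\cup\{j\}$ would be a feasible subset of $P$ of size $r+1$. Hence $P\subseteq E(C)$, and $C$ consists of the $r+1$ largest indices of $P$. Thus one inequality cuts off at most one strong cover. ∎

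**Lemma 1.** The map $C\mapsto C_0$ is injective on strong covers.

**Proof.** Suppose that $C_0=C_0'$ and $f(C)<f(C')$. Then $f(C')\notin E(C)$, so $h(C)\le f(C')$. It follows that $a(C')\le a(C_0)+a_{h(C)}\le b$, a contradiction. ∎

Lemma 2 will allow us to count minimal covers instead of strong ones.

**Lemma 2.** Suppose that $a_t\le a_{n-1}+a_n$. For a strong cover $C$, let $C^*=C$ if $f(C)\le t$, and let $C^*=C_0\cup\{t\}$ if $f(C)>t$ and $E(C)\ne J$. This defines an injection from all the strong covers, with at most one exception, into the minimal covers that meet $[t]$.

**Proof.** At most one minimal cover has $E(C)=J$, since such covers are nested. Let $f(C)>t$, $E(C)\ne J$ and $l=\max C$. The set $C^*$ is infeasible, and $l$ is a lightest element of it. Since $l\ne h(C)$, we have $a_t\le a_l+a_{h(C)}$. Therefore $a(C^*)-a_l\le a(C_0)+a_{h(C)}\le b$, and $C^*$ is minimal. In both cases $(C^*)_0=C_0$, so Lemma 1 gives injectivity. ∎

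## 3. CONSTRAINTS WITH MANY MAXIMAL COVERS

Given $t\ge1$, let $w_j=t+1-j$ for $j\le t$ and $w_j=1$ for $j>t$.

**Definition 3.** For integers $t<k<n-t$, the **$(t,k)$-staircase constraint** is

$$\sum_{j=1}^t(tw_j+1)x_j+t\sum_{j=t+1}^nx_j\le tk.$$

A set $S$ that meets $[t]$ is feasible for this constraint if and only if $w(S)<k$. Any other set is feasible if and only if $|S|\le k$.

For any integer $k$, let $A(n,t,k)$ be the number of sets $C\subseteq J$ that meet $[t]$ and have $w(C)=k$. It is the coefficient of $q^k$ in

$$\Big(\prod_{i=1}^t(1+q^i)-1\Big)(1+q)^{n-t}.$$

Let $A(n)$ be the maximum of $A(n,t,k)$ over $1\le t\le\lambda$ and all $k$. For fixed $t\le\lambda$, unimodality of the binomial coefficients shows that every maximizing $k$ is $n/2+O(\lambda^2)$. In particular, it satisfies $t<k<n-t$ when $n$ is large.

**Proposition 2.** The $(t,k)$-staircase constraint has at least $A(n,t,k)+1$ maximal covers.

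**Proof.** Let $w(C)=k$ and $T=C\cap[t]\ne\emptyset$. Then $a(C)=b+|T|$. Every weight is at least $t\ge|T|$, so $C$ is a minimal cover. Suppose that $E(C)\ne J$, and write $f=f(C)$, $h=h(C)$.

- If $h\le t$, then $a_f-a_h\ge t\ge|T|$.
- If $h>t$, then $T=\{f,\dots,t\}$ and $a_f-a_h=t(t-f)+1\ge|T|$.

Hence $C$ is strong. A further strong cover is $\{n-k,\dots,n\}$. ∎

**Example 1.** The $(2,8)$-staircase constraint in 13 variables is

$$5x_1+3x_2+2(x_3+\dots+x_{13})\le16.$$

It has at least 1255 maximal covers, while $\beta_{13}=1716$. The $(3,12)$-staircase constraint in 21 variables is

$$10x_1+7x_2+4x_3+3(x_4+\dots+x_{21})\le36.$$

It has at least 266969 maximal covers, while $\beta_{21}=352716$.

From now on $n$ is sufficiently large, and all error terms are uniform in the constraint. We fix

$$L=2\lfloor n^{1/10}/2\rfloor,\qquad K=\lfloor n^{1/5}\rfloor,\qquad \gamma=\lambda^{-5},\qquad Z=2^n\sqrt{\frac2{\pi n}}\Big(1-\frac1{4n}\Big).$$

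For $0\le m\le2L$, $N=n-m$ and $x=l-N/2$ with $|x|\le2K$, Stirling's formula gives

$$2^mB_N(l)=Z\Big(1+\frac{m-4x^2}{2n}+o(1/n)\Big). \tag{3}$$

In particular, $\beta_n=Z(1+O(1/n))$, and the right-hand side of (3) is always $Z(1+O(n^{-3/5}))$.

**Lemma 3.** Let $t\le2\lambda$. Let $r_1,\dots,r_t\le4\lambda$ be positive integers, and let $r_j=1$ for $j>t$. The number of sets $C\subseteq J$ with $r(C)=\lceil r(J)/2\rceil$ is at least

$$Z\Big(1-\frac{1+\sum_{j\le t}(r_j^2-1)}{2n}-o(1/n)\Big).$$

**Proof.** With $k=\lceil r(J)/2\rceil$, the number is $\sum_{T\subseteq[t]}B_{n-t}(k-r(T))$. For a uniformly random $T$, the quantity $x=k-r(T)-(n-t)/2$ has mean $0$ or $1/2$ and variance $\frac14\sum_{j\le t}r_j^2$. Apply (3). ∎

The loss with respect to Sperner's bound is measured by

$$D(t)=2^{-t}+\frac1{2n}\sum_{i=1}^t(i^2-1),\qquad D^*=\min_{t\ge1}D(t).$$

**Proposition 3.**

(1) If $D(t)\le D^*+1/n$, then $t=\lambda-2\log\lambda+O(1)$. Moreover, $D^*=(\frac16+o(1))\lambda^3/n$.

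(2) $A(n)\ge Z\big(1-D^*-\frac1{2n}-o(1/n)\big)$.

**Proof.** (1) We have $D(t+1)-D(t)=t(t+2)/(2n)-2^{-t-1}$. This is at most $-\lambda^2/n$ for $t\le\lambda-2\log\lambda-2$, and at least $\lambda^2/(4n)$ for $t\ge\lambda-2\log\lambda+2$. Both assertions follow.

(2) Let $t$ minimize $D$, and apply Lemma 3 with $r=w$. At most $\beta_{n-t}=Z(2^{-t}+o(1/n))$ of the sets counted there miss $[t]$. ∎

## 4. NEARLY EXTREMAL CONSTRAINTS

**Definition 4.** Constraint (1) is **nearly extremal** if $\mu\ge Z(1-2\lambda^3/n)$.

By Proposition 3, this includes every constraint with $\mu\ge A(n)$. Throughout, we put $u=a_L$ and $v=a_{L/2}$.

We count minimal covers along random chains. Fix $H\subseteq J$ with $m=|H|\le2L$, and let $R=J\setminus H$ and $N=n-m$. Order $R$ uniformly at random, and let $S_l$ be the set of its first $l$ elements. For $T\subseteq H$ we define the following.

- $G(T)$ is the least $l\in\{0,\dots,N\}$ for which $T\cup S_l$ is infeasible. If there is none, $G(T)=N+1$.
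- $T$ is **exact** if $G(T)\le N$ and $T\cup S_{G(T)}$ is a minimal cover.
- $\hat G(T)$ is the point of $[\lfloor N/2\rfloor-K,\lceil N/2\rceil+K]$ nearest to $G(T)$, and $Y(T)=\hat G(T)-N/2$.

The functions $G$ and $Y$ do not increase when $T$ grows, and $B_N(G(T))\le B_N(\hat G(T))$. If $|Y(T)|<K$, then $\hat G(T)=G(T)$.

Choose $T\subseteq H$ uniformly and independently of the ordering. Let $\theta$ be the probability that $T$ is not exact, and let $V=4\,\mathbb E Y^2-m$.

**Lemma 4.**

(1) For any family $\mathcal T$ of subsets of $H$, the number of minimal covers $C$ with $C\cap H\in\mathcal T$ is $\mathbb E\sum_{T\in\mathcal T,\ T\text{ exact}}B_N(G(T))$.

(2) $\mathbb E\sum_{T\subseteq H}B_N(\hat G(T))=Z\big(1-\frac V{2n}+o(1/n)\big)$.

(3) $\mu\le Z\big(1-\frac V{2n}-\frac\theta2+o(1/n)\big)$.

(4) If the constraint is nearly extremal, then $V\le4\lambda^3+1$, $\mathbb EY^2=O(L)$ and $\theta=O(L/n)$.

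**Proof.** A given $l$-subset of $R$ equals $S_l$ with probability $1/B_N(l)$. If $T\cup S_l$ is a minimal cover, then $l=G(T)$. This proves claim (1). Claim (2) follows from formula (3). Each term $B_N(\hat G(T))$ is at least $2^{-m}Z/2$, which gives claim (3). Claim (4) follows from claim (3), since $V\ge-m$. ∎

Lemma 5 shows that most of the weights are almost equal. Lemma 6 turns this into a bound on the concentration of subset sums.

**Lemma 5.** In a nearly extremal constraint, fewer than $\gamma n$ weights are at most $(1-\gamma)v$.

**Proof.** Suppose otherwise, and take $H=[L/2]$. The weights in $R$ are at most $v$, and their mean is at most $(1-\gamma^2)v$. Put $\delta=\gamma^2/2$ and $s=\lceil\lambda^{22}\rceil$.

By the inequality of Hoeffding (1963) for sampling without replacement, the elements in $d$ prescribed positions weigh more than $(1-\delta)dv$ with probability at most $\exp(-2d\delta^2)$. Thus, with probability at least $1-1/n$, every block of $d\ge s$ consecutive elements weighs at most $(1-\delta)dv$. Fix such an ordering.

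Let $T\subseteq T'\subseteq H$ and $e=|T'\setminus T|$. We claim that

$$2\big(Y(T)^2+Y(T')^2\big)\ge(1+\delta)^2e^2-4(s+1)e. \tag{4}$$

This is clear if $|Y(T)|\ge K$ or $|Y(T')|\ge K$, since $K\ge2m$. Otherwise,

$$a(T')+a(S_{G(T')-1})\le b<a(T)+a(S_{G(T)}).$$

So a block of $d=G(T)-G(T')+1$ consecutive elements weighs more than $ev$. It follows that $(1-\delta)\max\{d,s\}>e$, whence $Y(T)-Y(T')\ge(1+\delta)e-s-1$. This implies (4).

Now order $H$ at random, and independently choose $i$ with the binomial distribution of parameters $m$ and $1/2$. The set of the first $i$ elements and the set of the first $m-i$ elements are nested. Each of them is uniformly distributed, and $e=|m-2i|$ satisfies $\mathbb Ee^2=m$. Averaging (4), we obtain

$$4\,\mathbb EY^2\ge(1-1/n)\big((1+\delta)^2m-4(s+1)\sqrt m\big).$$

Hence $V\ge\delta m>4\lambda^3+1$, contradicting Lemma 4. ∎

**Lemma 6.** Let the constraint be nearly extremal, let $i\le L/2$, and let $I=(y,y+u]$. At most $(1+O(\gamma))2^{-i}Z$ subsets $S$ of $J\setminus[i]$ have $a(S)\in I$.

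**Proof.** Let $U=[L]\setminus[L/2]$ and $W=\{j>L\mid a_j>(1-\gamma)v\}$. By Lemma 5, $|W|\ge(1-\gamma)n-L$. Fix the part of $S$ outside $U\cup W$; this only translates $I$.

The subsets of $W$ with weight in a half-open interval of length $(1-\gamma)v$ form an antichain. So there are at most $\beta_{|W|}$ of them.

Partition the subsets of $U$ into $\beta_{L/2}$ symmetric chains, see de Bruijn **et al**. (1951). The weights in $U$ lie in $[u,v]$. Hence, as $T$ runs through a chain with $l$ members, the intervals $I-a(T)$ are disjoint and lie in a half-open interval of length $lv$. The chain therefore accounts for at most $(l/(1-\gamma)+1)\beta_{|W|}$ sets.

Summing over the chains, the proportion of subsets of $U\cup W$ with weight in $I$ is at most

$$\Big(\frac1{1-\gamma}+2^{-L/2}\beta_{L/2}\Big)2^{-|W|}\beta_{|W|}=(1+O(\gamma))2^{-n}Z.\qquad∎$$

Lemma 7 measures the cost of large weights.

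**Lemma 7.** Let the constraint be nearly extremal and let $H=[L]\cup\{n-1,n\}$. Suppose that $a_j\ge r_ju$ for all $j\le L$, where the $r_j$ are integers with $1\le r_j\le4\lambda$. Then

$$V\ge\sum_{j\le L}(r_j^2-1)-o(1).$$

If also $r_t=1$ and $a_t\ge a_{n-1}+a_n$ for some $t\le L$, the right-hand side can be increased by 3.

**Proof.** Let $\psi_j=\mathbb E[Y(T\setminus\{j\})-Y(T\cup\{j\})]$ for $j\in H$. The difference in brackets is never negative. Let $\chi_j(T)=-1$ if $j\in T$, and $\chi_j(T)=1$ otherwise. These functions are orthonormal, and $\mathbb E[Y\chi_j]=\psi_j/2$. Bessel's inequality gives

$$V\ge\sum_{j\in H}(\psi_j^2-1).$$

Call $T$ *regular* if it is exact and $|Y(T)|\le K/2$. By Lemma 4 and Markov's inequality, $T$ fails to be regular with probability $O(n^{-3/10})$.

Let $j\le L$, and let $T\not\ni j$ be regular. Each element of $R$ weighs at most $u$, so $T\cup\{j\}\cup S_{G(T)-r_j}$ is infeasible. Thus $Y(T)-Y(T\cup\{j\})\ge r_j$, and $\psi_j\ge r_j(1-O(n^{-3/10}))$.

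Let $j\in\{n-1,n\}$, and let $T\ni j$ be regular. By minimality, $(T\setminus\{j\})\cup S_{G(T)}$ is feasible. Thus

$$Y(T\setminus\{j\})\ge Y(T)+1, \tag{5}$$

and $\psi_j\ge1-o(1)$. The first assertion follows, since $\sum r_j^2=O(\lambda^2L)=o(n^{3/10})$.

For the second, let $P=\{n-1,n\}$ and choose $T\subseteq H\setminus(P\cup\{t\})$ uniformly. With probability $1-o(1)$, all eight unions of $T$ with a subset of $P\cup\{t\}$ are regular. In that event, (5) and $a_t\ge a(P)$ give, for each $Q\subseteq P$,

$$Y(T\cup Q)\ge Y(T\cup P)+2-|Q|\ge Y(T\cup\{t\})+2-|Q|\ge Y(T\cup Q\cup\{t\})+2.$$

Hence $\psi_t\ge2-o(1)$. ∎

Proposition 4 finds a staircase in every constraint that does as well as the construction of Section 3.

**Proposition 4.** If $\mu\ge A(n)$, then $\mu\le Z(1-D^*+o(1/n))$. Moreover, there is an integer $t=\lambda-2\log\lambda+O(1)$ such that

$$a_j\ge w_ju\quad\forall j\le L,\qquad\text{and}\qquad a_t<a_{n-1}+a_n.$$

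**Proof.** Let

$$t=\min\Big\{\lfloor2\lambda\rfloor,\ \min_{j\le L}\big(j-1+\lfloor a_j/u\rfloor\big)\Big\}.$$

Then $t\ge1$ and $a_j\ge w_ju$ for all $j\le L$. Take $H=[L]\cup\{n-1,n\}$. We first show that

$$\frac\mu Z\le1-\frac V{2n}-(1-O(\lambda\gamma))2^{-t}+o(1/n). \tag{6}$$

If $t=\lfloor2\lambda\rfloor$, this follows from Lemma 4. Otherwise there is an $i\le t$ with $a_i<(r+1)u$, where $r=t+1-i$. Call a set *low* if its intersection with $[t]$ is one of the $r+1$ sets $\emptyset,\{i\},\dots,\{t\}$.

The low subsets of $H$ form a proportion $(r+1)2^{-t}$. By Lemma 4 and (3), the number of minimal covers that are not low is at most

$$Z\Big(1-\frac V{2n}-(r+1)2^{-t}(1-O(\gamma))+o(1/n)\Big).$$

Now let $C$ be a low strong cover, so that $C_0\subseteq J\setminus[t]$.

- If $h(C)\le L$, then $b-a_i<a(C_0)\le b-u$. This interval has length less than $ru$. By Lemmas 1 and 6, there are at most $r(1+O(\gamma))2^{-t}Z$ such covers.
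- Otherwise $E(C)\supseteq[L]$, which leaves $L+1$ possibilities for $C\cap[L]$. By Sperner's theorem, there are at most $(L+1)\beta_{n-L}=o(Z/n)$ such covers.

Adding the three bounds proves (6).

Lemma 7 gives $V\ge-o(1)$, so (6) implies $2^{-t}=O(\lambda^3/n)$. Consequently $\lambda\gamma2^{-t}=o(1/n)$. Lemma 7 with $r_j=w_j$ now yields

$$\mu\le Z(1-D(t)+o(1/n)).$$

This proves the bound on $\mu$, and Proposition 3 gives the estimate for $t$. If $a_t\ge a_{n-1}+a_n$, the second part of Lemma 7 yields $\mu\le Z(1-D^*-\frac3{2n}+o(1/n))$. By Proposition 3 this is less than $A(n)$, a contradiction. ∎

## 5. THE MAXIMUM NUMBER OF MAXIMAL COVERS

It remains to remove the error terms. In this section $t=\lambda-2\log\lambda+O(1)$, and $\mathcal T$ is the family of subsets of $[L]$ that meet $[t]$.

We use two facts about the family of all subsets of a finite set. Increasing functions on it have non-negative covariance under the uniform distribution, see Harris (1960). For any subfamily, the number of edges of the cube that join it to its complement is at least the smaller of the two cardinalities, see Harper (1964).

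Harris's inequality fails for the uniform distribution on $\mathcal T$. Lemma 8 shows that it survives when one of the functions is close to $w$.

**Lemma 8.** Let $c>0$, and let $g$ be a function on the subsets of $[L]$ such that

$$cw_j\le g(T\cup\{j\})-g(T)\le\tfrac32cw_j\qquad\forall j\notin T.$$

If $\mathcal U\subsetneq\mathcal T$ is non-empty and closed under taking supersets, then the mean of $g$ on $\mathcal U$ is strictly greater than its mean on $\mathcal T$.

**Proof.** We first prove the statement with $[t]$ in place of $[L]$. It is clear if $\mathcal U=\{[t]\}$. Otherwise, let $\mathcal D$ be the complement of $\mathcal U$ among all subsets of $[t]$. Then $s=\min\{|\mathcal U|,|\mathcal D|\}\ge2$. Put $\omega=w([t])=t(t+1)/2$ and

$$\Sigma=\sum_{T\in\mathcal U}\big(w(T)-\omega/2\big)=\sum_{T\in\mathcal D}\big(\omega/2-w(T)\big).$$

We claim that $\Sigma>3\omega/4$.

- Suppose that $s\ge t^2$. We have $\Sigma=\frac12\sum_jw_jI_j$, where $I_j$ counts the edges in direction $j$ between $\mathcal D$ and $\mathcal U$. Hence $\Sigma\ge s/2\ge t^2/2$.
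- Suppose that $s<t^2$. If $|\mathcal D|=s$, each member of $\mathcal D$ has at most $\log s$ elements. If $|\mathcal U|=s$, each member of $\mathcal U$ omits at most $\log s$ elements. Either way, $\Sigma\ge2(\omega/2-2t\log t)$.

The claim follows because $t$ is large.

Let $\bar g$ be the mean of $g$ on all subsets of $[t]$. Harris's inequality, applied to $g-cw$, gives $\sum_{T\in\mathcal U}(g(T)-\bar g)\ge c\Sigma>3c\omega/4$. So the mean on $\mathcal U$ exceeds $\bar g$ by more than $3c\omega/(4|\mathcal U|)$. The mean on the non-empty sets exceeds $\bar g$ by

$$\frac{\bar g-g(\emptyset)}{2^t-1}\le\frac{3c\omega}{4(2^t-1)},$$

which is smaller. This settles the case of $[t]$.

In general, condition on $Q=T\setminus[t]$, which is uniformly distributed when $T$ is uniform on $\mathcal T$. The covariance of $g$ with the indicator of $\mathcal U$ is the mean of the conditional covariances plus the covariance of the conditional means. The first term is non-negative by the case just proved. The second is non-negative by Harris's inequality.

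The first term is positive unless membership in $\mathcal U$ depends on $Q$ alone. In that case the indicator of $\mathcal U$ is a non-constant increasing function of $Q$, so it has positive covariance with $|Q|$. The conditional mean of $g$ minus $c|Q|$ is increasing, so the second term is then positive. ∎

**Proposition 5.** Suppose that $a_j\ge w_ju$ for all $j\le L$. Then at most $\max_kA(n,t,k)$ minimal covers meet $[t]$. If equality holds, there is a maximizer $\kappa$ such that a set $S$ meeting $[t]$ is feasible if and only if $w(S)<\kappa$.

**Proof.** Take $H=[L]$, write $B=B_N$, and let $k$ maximize $A(n,t,\cdot)$. For every integer $i$,

$$A(n,t,i)=\sum_{T\in\mathcal T}B(i-w(T)).$$

By Lemma 4, the bound will follow if, for every ordering of $R$,

$$\sum_{T\in\mathcal T}B(G(T))\le A(n,t,k). \tag{7}$$

Let $\rho(T)$ be the point of $[k-K,k+K]$ nearest to $G(T)+w(T)$. Since $k-w(T)=N/2+O(L)$, we have $B(G(T))\le B(\rho(T)-w(T))$. This is strict unless $\rho(T)=G(T)+w(T)$.

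The function $\rho$ does not increase when an element $j$ is added to $T$. Indeed, if $G(T)=N+1$, then $\rho(T)=k+K$. If $G(T)<w_j$, then $\rho(T\cup\{j\})=k-K$. In the remaining case $G(T\cup\{j\})\le G(T)-w_j$, because $a_j\ge w_ju$. Thus each family $\mathcal U_i=\{T\in\mathcal T\mid\rho(T)\le i\}$ is closed under taking supersets.

Let $\Delta(l)=B(l+1)-B(l)$. For $|l-N/2|\le2K$,

$$\Delta(l-1)-\Delta(l)=B(l)\,\frac{N+2-(N-2l)^2}{(l+1)(N-l+1)}=(4+o(1))\frac{\beta_N}N.$$

So $\Delta$ decreases in this range. Moreover, the functions $g(T)=\Delta(k-w(T))$ and $g'(T)=\Delta(k-1-w(T))$ satisfy the hypothesis of Lemma 8 with $c=3\beta_N/N$. The choice of $k$ gives

$$\sum_{\mathcal T}g=A(n,t,k+1)-A(n,t,k)\le0,\qquad\sum_{\mathcal T}g'=A(n,t,k)-A(n,t,k-1)\ge0.$$

Since $\Delta$ decreases, $B(\rho(T)-w(T))-B(k-w(T))$ is at most $(\rho(T)-k)g(T)$ when $\rho(T)\ge k$. It is at most $-(k-\rho(T))g'(T)$ when $\rho(T)<k$. Therefore

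$$\sum_{T\in\mathcal T}B(\rho(T)-w(T))-A(n,t,k)\le\sum_{i\ge k}\ \sum_{\mathcal T\setminus\mathcal U_i}g-\sum_{i<k}\ \sum_{\mathcal U_i}g'.$$

By Lemma 8, each inner sum of $g$ is non-positive and each inner sum of $g'$ is non-negative. The sign is strict whenever $\emptyset\ne\mathcal U_i\ne\mathcal T$. This proves (7). It also shows that equality in (7) forces $G(T)=\kappa-w(T)$ on $\mathcal T$ for some constant $\kappa$, which must be a maximizer.

If the bound of the proposition is attained, equality holds in (7) for every ordering. Exchanging two adjacent elements of the ordering changes only one set $S_l$. So it preserves $G(T)$ whenever $G(T)\notin\{l,l+1\}$. Since $G$ takes more than two values on $\mathcal T$, the exchange preserves $\kappa$. Thus $\kappa$ is the same for all orderings. Every subset of $R$ is an initial segment of some ordering, and the last assertion follows. ∎

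Theorem 1 is our main result.

**Theorem 1.** For all sufficiently large $n$, the following properties hold.

(1) $M(n)=A(n)+1$.

(2) A constraint of the form (1) has $M(n)$ maximal covers if and only if it is equivalent to a $(t,k)$-staircase constraint with $t\le\log n$ and $A(n,t,k)=A(n)$. Every such $t$ is $\log n-2\log\log n+O(1)$.

(3) $M(n)=\beta_n\big(1-D^*+O(1/n)\big)=\beta_n\big(1-(\frac16+o(1))(\log n)^3/n\big)$.

**Proof.** Proposition 2 gives $M(n)\ge A(n)+1$. Take any constraint with $\mu\ge A(n)+1$, and let $t$ be as in Proposition 4. By Lemma 2 and Proposition 5,

$$\mu\le1+\max_kA(n,t,k)\le1+A(n).$$

This proves claim (1). Claim (3) then follows from Propositions 3 and 4.

For claim (2), sufficiency follows from Proposition 2. For necessity, equality holds throughout the last display. So the injection of Lemma 2 is onto, and Proposition 5 provides $\kappa$ with $A(n,t,\kappa)=A(n)$. The constraint agrees with the $(t,\kappa)$-staircase constraint on all sets that meet $[t]$. We check the sets that miss $[t]$.

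Let $S$ be such a set with $|S|=\kappa+1$, and replace two of its elements by $t$. The weight does not increase, since $a_t<a_{n-1}+a_n$. The new set has $w$-value $\kappa$ and is infeasible. Hence $S$ is infeasible.

Next, $C=\{t,t+1,\dots,t+\kappa-1\}$ is a minimal cover that meets $[t]$. Its preimage in Lemma 2 can only be $C$ itself, since no index lies strictly between $t$ and $\min C_0$. So $C$ is strong, and $\{t+1,\dots,t+\kappa\}$ is feasible. This is a heaviest set of size $\kappa$ that misses $[t]$, so all such sets are feasible. The two constraints are therefore equivalent.

Finally, the feasible sets of a staircase constraint with $t\le\lambda$ and $k=n/2+O(\lambda^2)$ determine $t$, since exactly $n-t$ variables are interchangeable with $x_n$. So the estimate for $t$ applies to every optimal pair. ∎

**Corollary 1.** For all sufficiently large $n$, every constraint (1) has the same 0-1 solutions as some system of at most $A(n)+1$ inequalities in $x_1,\dots,x_n$ with left-hand-side coefficients in $\{0,\pm1\}$. This bound cannot be lowered.

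**Proof.** Combine Proposition 1 and Theorem 1. ∎

## 6. MAXIMAL COVERS THAT INDUCE FACETS

Let $\varphi$ be the number of facets of the form $X(S)\le r$, $|S|\ge2$, of the convex hull of the 0-1 solutions of (1). Let $\Phi(n)$ be the maximum of $\varphi$ over all constraints in $n$ variables.

By Balas (1975), see also Hammer **et al**. (1975) and Wolsey (1975), these facets are exactly the inequalities (2) whose strong cover satisfies

$$a(C)-a_f-a_{f'}+a_1\le b, \tag{8}$$

where $f<f'$ are the two smallest indices of $C$. We call such a set $C$ a *facet cover*. Theorem 2 shows that condition (8) multiplies the loss in Theorem 1 by seven, asymptotically.

**Theorem 2.** As $n\to\infty$,

$$\Phi(n)=\beta_n\Big(1-\big(\tfrac76+o(1)\big)\frac{(\log n)^3}n\Big).$$

**Proof.** ($\ge$) Let $t=\lceil\lambda\rceil$. Put $a_j=2t+1-j$ for $j\le t$, $a_j=1$ for $j>t$, and $b=\lceil a(J)/2\rceil-1$.

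Let $a(C)=b+1$ and $|C\cap[t]|\ge2$. Then $C$ is a minimal cover. It is strong, because $a_f-a_j\ge1$ for all $j>f$. It satisfies (8), because $a_f+a_{f'}>2t=a_1$.

At most $(t+1)\beta_{n-t}=O(\lambda Z/n)$ sets of weight $b+1$ have fewer than two elements in $[t]$. Since $\sum_{j\le t}a_j^2=(\frac73+o(1))\lambda^3$, Lemma 3 gives the lower bound.

($\le$) Take a constraint with $\varphi=\Phi(n)$. It is nearly extremal, by the lower bound and $\mu\ge\varphi$. Let $t=\lfloor\lambda-6\log\lambda\rfloor$.

By Sperner's theorem, each $T\subseteq[t]$ equals $C\cap[t]$ for at most $\beta_{n-t}=2^{-t}Z(1+O(\lambda/n))$ facet covers $C$. Hence each $T$ occurs for at least

$$\varphi-(2^t-1)\beta_{n-t}\ge(1-O(\lambda^{-3}))2^{-t}Z \tag{9}$$

of them.

If $C\cap[t]=\{j\}$ with $j<t$, then $h(C)=j+1$, and so $a(C_0)\in(b-a_j,b-a_{j+1}]$. These intervals are disjoint. Thus, for $i<j\le t$, at least $(j-i)(1-O(\lambda^{-3}))2^{-t}Z$ subsets of $J\setminus[t]$ have weight in $(b-a_i,b-a_j]$.

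By Lemma 6, there are at most $\lceil(a_i-a_j)/u\rceil(1+O(\gamma))2^{-t}Z$ such subsets. Since $j-i\le\lambda$, we get $\lceil(a_i-a_j)/u\rceil\ge j-i$, that is,

$$a_i-a_j>(j-i-1)u\qquad(i<j\le t). \tag{10}$$

By (9), some facet cover has $C\cap[t]=\{t-1,t\}$. For this cover, (8) gives $a_{t-1}+a_t>a_1$. Hence $a_t>a_1-a_{t-1}>(t-3)u$. Using (10) again, we obtain $a_j\ge(2t-j-4)u$ for all $j\le t$.

Apply Lemma 7 with $r_j=2t-j-4$ for $j\le t$ and $r_j=1$ for $t<j\le L$. It gives $V\ge(\frac73-o(1))\lambda^3$. The upper bound now follows from Lemma 4 and $\varphi\le\mu$. ∎

## 7. CONCLUSIONS

For all sufficiently large $n$, the maximum number of maximal covers of a 0-1 knapsack constraint is $A(n)+1$. Up to equivalence, only the optimal staircase constraints attain it. In the worst case, passing from minimal covers to maximal covers therefore saves a proportion of only $(\frac16+o(1))(\log n)^3/n$ of the inequalities. Keeping only the facets among them raises the constant to $7/6$.

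The threshold on $n$ given by our proof is very large, and we have not tried to reduce it. The value of $M(n)$ for small $n$ and the exact value of $\Phi(n)$ are left open.
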